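# Factorial Difference-in-Differences Beyond the Mean: An Impossibility Result for Two Groups and a Quadratic Bound for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorial difference-in-differences (FDID) identifies how a baseline factor $G$ moderates, on average, the effect of an event that reaches every unit. We ask whether stronger assumptions can take it beyond the average. We impose independence between $G$ and potential trends, distributional parallel trends, and rank preservation under exposure. With an unaffected control group, these identify the whole distribution of unit-level effects. In FDID with binary $G$ and bounded outcome changes, we show that every compactly supported distribution of unit-level causal moderation fits the data exactly, provided its mean is the DID estimand. Hence no test of constant moderation has power above its level. Three groups change the answer. If their outcome changes are bounded and have quantiles linear in $G$, the heterogeneity of moderation is bounded below by a multiple of the squared difference in shape between the extreme groups. This order is sharp, and the corresponding minimax detection rate is $n^{-1/4}$.

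*Keywords:* causal moderation, coboundary, partial identification, rank preservation

## 1 Introduction

Many empirical studies compare groups before and after an event that spared none of them. Our running example is Cao, Xu and Zhang (2022), who ask whether social capital ($G$) lessened the rise in county mortality during China's Great Famine. Xu, Zhao and Ding (2026), henceforth XZD, call this design factorial difference-in-differences (FDID). They show that the DID estimand equals average effect modification under the usual DID assumptions. Under an added factorial parallel trends assumption, it also equals average causal moderation.

An average leaves natural questions open. Did social capital protect most counties, or only a few? Did it protect them equally? In canonical DID, one can answer such questions by assuming more. Parallel trends in distribution recovers the missing distribution of outcome changes, and rank preservation then recovers each unit's effect.

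This paper shows that the same route is closed in two-group FDID. Given any observed distribution with bounded outcome changes, we construct a population that generates it, satisfies these stronger assumptions and all of XZD's identifying assumptions, and has the same causal moderation for every unit. We can equally give unit-level moderation any other compactly supported distribution with the right mean. It follows that every identified feature of the joint distribution of exposure effects is a function of the one number that XZD identify.

A third group restores some information. For bounded outcome changes, we bound the heterogeneity of moderation from below, uniformly over the unknown no-event distribution. The bound is informative when the observed quantiles are nearly linear in $G$. It is quadratic in the observed difference in shape, and an example shows that this order cannot be improved.

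We contribute to two literatures. The first studies DID without an unexposed group (Shahn, 2023; Shahn and Hatfield, 2024; XZD; Zhang, Qin and Xu, 2026), where the identification results concern averages. Results on distributions and effect heterogeneity use an untreated group, both in DID (Athey and Imbens, 2006; Fan and Yu, 2012; Callaway and Li, 2019; Schindl et al., 2026) and in experiments (Heckman, Smith and Clements, 1997; Ding, Feller and Miratrix, 2019). We show what is lost without one.

The second concerns coboundaries. A theorem of Kwapień (1984), proved in full by Ber, Borst and Sukochev (2019), writes any bounded mean-zero function as a difference of two bounded equidistributed functions; see also Adams and Rosenblatt (2017) and Maccheroni et al. (2025, Lemma 1). That theorem would yield our two-group conclusion without rank preservation. Rank preservation imposes a monotonicity constraint that those results do not address. Our main technical result, Lemma 2, solves the constrained problem.

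Section 2 gives an example, and Section 3 sets up the framework. Section 4 treats binary $G$, Section 5 treats more levels, and Section 6 collects other extensions. Section 7 concludes. Proofs are in the Supplementary Materials.

## 2 An FDID Example

Suppose that the mortality increase in each group takes three equally likely values, shown in the first two rows of Table 1. The DID estimand is $-3$. The quantile-by-quantile differences are $(-2,-5,-2)$, which suggests that social capital protected some counties much more than others.

**Table 1.** A hypothetical famine study

| Rank of the county | Low | Middle | High |
|---|---|---|---|
| Observed change, $G=0$ | 7 | 11 | 12 |
| Observed change, $G=1$ | 5 | 6 | 10 |
| No-event change, both groups (unobserved) | −2 | 0 | 2 |
| Effect of the famine, $G=0$ | 9 | 11 | 10 |
| Effect of the famine, $G=1$ | 7 | 6 | 8 |

Now suppose that the no-event changes are those in the third row. Trends are parallel in distribution, and the famine preserves ranks. Its effects are $\{9,10,11\}$ in one group and $\{6,7,8\}$ in the other. If gaining social capital moves a county from the low rank to the middle, from the middle to the high, and from the high to the low, then it reduces the famine's effect by exactly 3 in every county.

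The third row has to be increasing, and it has to make the last two rows agree up to a permutation and a shift. We will show that a no-event distribution with these properties exists for every pair of bounded observed distributions.

## 3 FDID with Distributional Assumptions

### 3.1 Observed data and potential outcomes

We observe independent copies of $(G_i,Y_{i,\mathrm{pre}},Y_{i,\mathrm{post}})$ with distribution $P$. The factor $G_i$ has finitely many levels, each with positive probability. Write $\Delta Y_i=Y_{i,\mathrm{post}}-Y_{i,\mathrm{pre}}$, and let $q_g$ be its quantile function given $G_i=g$. For a monotone function $f$ on an open interval, let $\operatorname{osc}f=\sup f-\inf f$. The range of the changes in group $g$ is $R_g=\operatorname{osc}q_g$.

Following XZD, let $Y_{it}(g,z)$ be the potential outcome at factor level $g$ and exposure $z\in\{0,1\}$. Let $\Delta Y_i(g,z)$ be the corresponding change, which we assume integrable. The effect of exposure at level $g$ is
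$$\tau_i(g)=Y_{i,\mathrm{post}}(g,1)-Y_{i,\mathrm{post}}(g,0).$$
For binary $G$, unit-level causal moderation is $\tau_{i,\mathrm{cm}}=\tau_i(1)-\tau_i(0)$, with mean $\tau_{\mathrm{cm}}$. The DID estimand is $\tau_{\mathrm{DID}}=\int_0^1(q_1-q_0)$.

### 3.2 Assumptions

Stronger assumptions make an impossibility result stronger, so we are deliberately generous.

**Assumption 1** (Universal exposure and no anticipation). $Y_{it}=Y_{it}(G_i,1)$, and $Y_{i,\mathrm{pre}}(g,0)=Y_{i,\mathrm{pre}}(g,1)$ for all $g$.

**Assumption 2** (Independent trends). $G_i$ is independent of the collection $\{\Delta Y_i(g,z)\}_{g,z}$.

**Assumption 3** (Distributional parallel trends). The distribution of $\Delta Y_i(G_i,0)$ given $G_i=g$ does not depend on $g$.

**Assumption 4** (Rank preservation under exposure). For each $g$, both $\Delta Y_i(g,0)$ and $\Delta Y_i(g,1)$ are nondecreasing functions of one uniform variable $U_{ig}$.

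We call a population *admissible* if it satisfies Assumptions 1–4. Assumption 2 is XZD's sufficient condition for factorial parallel trends, and Assumption 3 implies canonical parallel trends. Thus $\tau_{\mathrm{cm}}=\tau_{\mathrm{DID}}$ in every admissible population with binary $G$. Assumption 4 says that the event leaves a unit's rank unchanged. The baseline factor may change it.

### 3.3 A representation

Lemma 1 describes all the exposure effects that are compatible with the data.

**Lemma 1.** *In an admissible population that generates $P$, there is an integrable nondecreasing function $a$ on $(0,1)$ such that, almost surely,*
$$\Delta Y_i(g,0)=a(U_{ig}),\qquad \tau_i(g)=q_g(U_{ig})-a(U_{ig}).\tag{1}$$
*Conversely, if $\Delta Y_i$ is integrable under $P$, then every such $a$ and every joint distribution of uniform variables $(U_{ig})_g$ arise from an admissible population that generates $P$.*

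In canonical DID, the event affects no unit in group 0. Then $a=q_0$, and (1) identifies the distribution of effects in group 1. In FDID, $a$ is unknown.

## 4 Identification with a Binary Baseline Factor

### 4.1 Unit-level causal moderation

Write $\varphi\simeq\chi$ when two functions on an interval have the same distribution under Lebesgue measure. By Lemma 1, constant moderation requires a nondecreasing $a$ with $q_1-a\simeq q_0+\tau_{\mathrm{DID}}-a$.

The midpoint $a=(q_0+q_1)/2$ works only if $q_1-q_0$ is symmetrically distributed about its mean. Making the no-event changes very dispersed does not help either. If $a$ is so steep that both sides are decreasing, they can be equidistributed only when $q_1-q_0$ is constant. Lemma 2 shows that a solution nevertheless exists.

**Lemma 2** (Monotone coboundary). *Let $f_0,f_1$ be bounded nondecreasing functions on $(0,1)$ with equal integrals. There is a nondecreasing function $a$ such that*
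$$f_0-a\simeq f_1-a,\qquad \operatorname{osc}a\le\operatorname{osc}f_0+\operatorname{osc}f_1.$$

Proposition 1 is our main result.

**Proposition 1.** *Let $G$ be binary, and let $P$ be any observed distribution with bounded $\Delta Y_i$.*

*(i) Some admissible population generates $P$ and has $\tau_{i,\mathrm{cm}}=\tau_{\mathrm{DID}}$ almost surely. Its no-event changes have range at most $R_0+R_1$.*

*(ii) A compactly supported distribution $\nu$ is the distribution of $\tau_{i,\mathrm{cm}}$ in some admissible population generating $P$ if and only if its mean is $\tau_{\mathrm{DID}}$.*

*These populations can also be chosen to satisfy both exclusion restrictions of XZD:*
$$\mathbb E[\tau_i(0)\mid G_i=0]=0,\qquad \mathbb E[Y_{i,\mathrm{post}}(1,0)-Y_{i,\mathrm{post}}(0,0)]=0.$$

Suppose, for example, that every county with high social capital had a smaller mortality increase than every county with low social capital. By (ii), social capital could still have aggravated the famine's effect in 99% of counties. By (i), it could also have protected all counties equally, however different the shapes of the two distributions.

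XZD use the first exclusion restriction to recast canonical DID as a special case of FDID. Proposition 1 shows that this correspondence does not extend from means to distributions. A group unaffected on average cannot replace a group in which every unit is unaffected.

**Remark 1.** The construction does not depend on ties. If the observed changes have bounded densities, $a$ can be taken strictly increasing. Nor does it depend on confounding. If the second exclusion restriction is dropped, $G_i$ can be made independent of all potential outcomes.

### 4.2 Identified estimands and testable hypotheses

Call an estimand *identified* on a class of populations if it takes the same value in any two members that generate the same $P$. Proposition 2 is a converse to XZD's identification results.

**Proposition 2.** *Consider the admissible populations with binary $G$ and bounded potential changes.*

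*(i) A functional of the joint distribution of $(\tau_i(0),\tau_i(1))$ is identified on this class if and only if it is a function of $\tau_{\mathrm{cm}}$.*

*(ii) For functionals of the two marginal distributions, the same holds even on the subclass with $U_{i0}=U_{i1}$.*

By Assumption 2, the marginals in (ii) are the distributions of exposure effects in the two observed groups. Part (ii) therefore concerns effect modification. Even if one rank drives all four potential changes, the group difference in the median effect, the variance of effects, or the share of units harmed is not identified.

**Corollary 1.** *Let $G$ be binary and fix the sample size. Suppose a test has level $\alpha$ over admissible populations with constant $\tau_{i,\mathrm{cm}}$. Then it rejects with probability at most $\alpha$ under every observed distribution, bounded or not.*

**Remark 2.** The curve $q_1-q_0$ is identified. It compares exposure effects at the same rank in the two groups. Reading it as unit-level moderation requires a further assumption such as $U_{i0}=U_{i1}$, which forces $\Delta Y_i(1,0)=\Delta Y_i(0,0)$ for every unit.

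## 5 Extension to a General Baseline Factor

### 5.1 Identification

Let $G$ have levels $-1,0,1$. We measure the heterogeneity of moderation by
$$\mathcal H=\sum_{g=\pm1}\mathbb E\Big|\tau_i(g)-\tau_i(0)-\mathbb E[\tau_i(g)-\tau_i(0)]\Big|,$$
so that $\mathcal H=0$ means constant moderation. Let $\bar q_g=q_g-\int_0^1q_g$, and define the observable quantities
$$d=\|\bar q_1-\bar q_{-1}\|_1,\qquad \kappa=\big\|\bar q_0-\tfrac12(\bar q_1+\bar q_{-1})\big\|_1.$$
Here $d$ is the difference in shape between the extreme groups. The quantity $\kappa$ measures departure from linearity, and it vanishes when the quantile regression of $\Delta Y_i$ on $G_i$ is linear.

**Proposition 3.** *If Assumptions 1–4 hold and $R_{-1},R_1\le R$ for some $0<R<\infty$, then*
$$\mathcal H\ \ge\ \frac{d^2}{6R}-2\kappa.\tag{2}$$

The bound places no restriction on the dispersion of the no-event changes. When $\kappa=0$, the middle group's effect curve $q_0-a$ is, up to a constant, the average of the other two. Lemma 2 can match the outer two distributions up to a shift, but averaging then makes the middle one less dispersed.

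### 5.2 Sharpness and testing

Suppose we sample $n$ units independently from each group and know a bound $R$ on all three ranges. Compute $\hat d$ and $\hat\kappa$ from the empirical quantile functions, and set
$$\epsilon_n=\sqrt{\frac{\log(6/\alpha)}{2n}},\qquad \hat L=\frac{\hat d^{\,2}}{6R}-2\hat\kappa-10R\epsilon_n.$$
Proposition 4 shows that the square in (2) is unavoidable and gives its statistical cost.

**Proposition 4.** *Consider admissible populations with three levels and ranges at most $R$.*

*(i) Let $R=1$. For every $c>1$, there are such populations with $\kappa=0$, arbitrarily small $d>0$, and $\mathcal H\le cd^2$.*

*(ii) We have $\mathbb P(\hat L\le\mathcal H)\ge1-\alpha$. The level-$\alpha$ test that rejects $\mathcal H=0$ when $\hat L>0$ has power at least $1-\alpha$ whenever $\kappa=0$ and $d\ge11R\sqrt{\epsilon_n}$.*

*(iii) Let $R=1$ and $0<d_n=o(n^{-1/4})$. For large $n$, there are observed distributions with $\kappa=0$ and $d=d_n$ at which every level-$\alpha$ test of $\mathcal H=0$ has power at most $\alpha+o(1)$.*

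Thus the minimax detection rate for $d$, over alternatives with $\kappa=0$, is $n^{-1/4}$. In canonical DID, by comparison, the mean absolute deviation of the effects equals $\|\bar q_1-\bar q_0\|_1$, and differences of order $n^{-1/2}$ are detectable. The gain from a third group requires rank preservation.

**Proposition 5.** *Let $G$ have any finite number of levels, and let $\Delta Y_i$ be bounded under $P$. Some population satisfying Assumptions 1–3 generates $P$ and has $\tau_i(g)-\tau_i(g')$ constant for all $g,g'$.*

## 6 Other Extensions

### 6.1 Unbounded outcomes

Without boundedness, Proposition 1 holds approximately but can fail exactly.

**Proposition 6.** *Let $G$ be binary.*

*(i) Suppose $\Delta Y_i$ is integrable under $P$, and $\nu$ has mean $\tau_{\mathrm{DID}}$. For every $\varepsilon>0$, some admissible population generates $P$ and gives $\tau_{i,\mathrm{cm}}$ a distribution within $\varepsilon$ of $\nu$ in total variation.*

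*(ii) If $q_0(u)=4u-2$ and $q_1(u)=1+\log u$, no admissible population generating these data has constant moderation.*

By Corollary 1, no valid test can exploit the exception in (ii).

### 6.2 Outside information on no-event changes

Our constructions use the freedom to choose the no-event distribution. Placebo periods may restrict that choice if one assumes stability over time.

Let $G$ be binary, and let $s_g^2$ be the finite variance of the observed changes in group $g$. Suppose the no-event changes have standard deviation at most $\sigma$. Under (1), constant moderation implies $\operatorname{Var}(q_1-a)=\operatorname{Var}(q_0-a)$, that is, $s_1^2-s_0^2=2\operatorname{Cov}(a,q_1-q_0)$. The Cauchy–Schwarz inequality then gives the testable restriction
$$|s_1^2-s_0^2|\le2\sigma\|\bar q_1-\bar q_0\|_2.\tag{3}$$

## 7 Recommendations for Applied Researchers

First, with two groups, FDID estimates should be reported as averages. Under Assumptions 1–4 alone, differences in spread or shape are not evidence that moderation varies across units. Nor do the data show that most units share the sign of the average.

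Second, assuming constant moderation does not justify replacing the DID estimator with a median- or rank-based one. The assumption does not make the two observed distributions shifts of one another. In Table 1, moderation is $-3$ for every county, while the difference in medians is $-5$.

Third, researchers interested in heterogeneity should avoid dichotomizing $G$, or should bring in outside information as in (3). Table 2 summarizes the comparison.

**Table 2.** Detecting non-constant moderation with bounded outcome changes

| Design | Assumptions | Detectable difference in shape |
|---|---|---|
| Canonical DID | 1–4, and $\tau_i(0)=0$ for all units | Order $n^{-1/2}$ |
| FDID, two levels | 1–4 | None |
| FDID, three levels, alternatives with $\kappa=0$ | 1–4 | Order $n^{-1/4}$ |
| FDID, finitely many levels | 1–3 | None |

Two questions remain open. We do not characterize all triples of distributions that are compatible with constant moderation, since (2) is silent when $\kappa$ is large. We also locate the best constant in (2) only between $1/6$ and $1$.

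---

# Supplementary Materials

## A1 Proofs

Write $|A|$ for Lebesgue measure and $\varphi^\downarrow$ for the nonincreasing rearrangement of $\varphi$. We use three standard facts.

**(F1)** For integrable $\varphi,\chi$ on a bounded interval,
$$W(\varphi,\chi):=\|\varphi^\downarrow-\chi^\downarrow\|_1=\int_{\mathbb R}\Big||\{\varphi>t\}|-|\{\chi>t\}|\Big|\,dt\le\|\varphi-\chi\|_1.$$
On $(0,1)$, this is the Wasserstein distance, the minimum of $\mathbb E|X-X'|$ over couplings of the two distributions. In particular, $\int\psi(\varphi)-\int\psi(\chi)\le W(\varphi,\chi)$ for 1-Lipschitz $\psi$.

**(F2)** A uniformly bounded sequence of nondecreasing functions on a bounded interval has a subsequence converging pointwise and in $L^1$ to a nondecreasing function. This is Helly's theorem, and it applies equally to nonincreasing functions.

**(F3)** If $\varphi\simeq\chi$ on $(0,1)$, there are uniform $U,U'$ with $\varphi(U)=\chi(U')$ almost surely. One draws the common value first and then draws $U$ and $U'$ from their conditional distributions given it.

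### A1.1 A lemma

For a function $\varphi$ on an open interval $I$, define the set of levels that it crosses upward:
$$C(\varphi)=\{t:\varphi(u)\le t<\varphi(v)\text{ for some }u<v\}.$$
If $t\notin C(\varphi)$, then $\{\varphi>t\}$ is an initial segment of $I$.

**Lemma A1.** *If $\varphi=p-r$ with $p,r$ finite and nondecreasing, then $|C(\varphi)|\le\operatorname{osc}p$.*

*Proof.* Let $O$ be the union of the open intervals $(\varphi(u),\varphi(v))$ over $u<v$ with $\varphi(u)<\varphi(v)$. Every point of $C(\varphi)\setminus O$ is the left endpoint of a component of $O$, so this difference is countable.

Cover a compact $K\subset O$ by finitely many of these intervals, and list the arguments involved as $u_1<\dots<u_m$. Each $t\in K$ satisfies $\varphi(u_j)\le t<\varphi(u_{j+1})$ for some $j$. Hence
$$|K|\le\sum_j\{\varphi(u_{j+1})-\varphi(u_j)\}_+\le\sum_j\{p(u_{j+1})-p(u_j)\}\le\operatorname{osc}p.$$
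Take the supremum over $K$. ∎

### A1.2 Proofs of the results in Sections 3 and 4

**Proof of Lemma 1.** By Assumptions 1–2, $\Delta Y_i(g,1)$ has quantile function $q_g$. By Assumptions 2–3, all the $\Delta Y_i(g,0)$ share one quantile function $a$. A nondecreasing function of a uniform variable agrees almost everywhere with its quantile function. Assumption 4 therefore gives
$$\Delta Y_i(g,1)=q_g(U_{ig}),\qquad \Delta Y_i(g,0)=a(U_{ig}).\tag{A1}$$
No anticipation gives $\tau_i(g)=\Delta Y_i(g,1)-\Delta Y_i(g,0)$, which proves (1).

Conversely, define the changes by (A1), and draw $G_i$ independently of $(U_{ig})_g$ from its distribution under $P$. Draw $Y_{i,\mathrm{pre}}$ from its conditional distribution under $P$ given $(G,\Delta Y)=(G_i,\Delta Y_i(G_i,1))$. Set
$$Y_{i,\mathrm{pre}}(g,z)=Y_{i,\mathrm{pre}},\qquad Y_{i,\mathrm{post}}(g,z)=Y_{i,\mathrm{pre}}+\Delta Y_i(g,z).\tag{A2}$$
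This population is admissible and generates $P$. ∎

**Proof of Lemma 2.** Let $h=f_1-f_0$.

*Step 1: a primitive of constant sign.* We first work on an interval $I=(u_-,u_+)$ on which
$$\Phi(k):=\int_{u_-}^kh\le0\quad\text{for all }k\in I,\qquad \Phi(u_+)=0.\tag{A3}$$
In this step, rearrangements and oscillations are taken on $I$. We seek a fixed point of $x\mapsto(x+h)^\downarrow$, using the standard device of discounting a nonexpansive map.

For $0<\lambda<1$, the map $x\mapsto\lambda(x+h)^\downarrow$ is a contraction of $L^1(I)$ by (F1). Let $x_\lambda$ be its fixed point, taken finite and nonincreasing on $I$. Integrating the fixed-point equation gives $\int_Ix_\lambda=\lambda\int_Ix_\lambda$, so $\int_Ix_\lambda=0$. Put
$$y=x_\lambda+h=f_1-(f_0-x_\lambda),\qquad\text{so that}\qquad y^\downarrow=x_\lambda/\lambda.$$

We claim that every $t$ strictly between the essential infimum and supremum of $y$ lies in $C(y)$. Otherwise, $\{y>t\}$ is an initial segment whose right endpoint $k$ lies inside $I$. The set $\{y^\downarrow>t\}$ is the same segment up to a null set, so $\int_{u_-}^ky=\int_{u_-}^ky^\downarrow$. Therefore
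$$\Phi(k)=\int_{u_-}^k(y-x_\lambda)=(\lambda^{-1}-1)\int_{u_-}^kx_\lambda.$$
The primitive of $x_\lambda$ is concave and vanishes at both ends of $I$. It is not identically zero, because $y$ is not almost everywhere constant. It is thus positive at $k$, which contradicts (A3) and proves the claim.

Since $f_0-x_\lambda$ is nondecreasing, Lemma A1 gives $|C(y)|\le\operatorname{osc}f_1$. The claim then yields
$$\operatorname{osc}x_\lambda\le\operatorname{osc}f_1\quad\text{for every }\lambda.$$
The $x_\lambda$ integrate to zero, so they are uniformly bounded. By (F2), along some sequence $\lambda\uparrow1$ they converge to a nonincreasing $x$ with $\operatorname{osc}x\le\operatorname{osc}f_1$. By (F1), $x=(x+h)^\downarrow$ almost everywhere.

Set $a=f_0-x$. This function is nondecreasing, satisfies $\operatorname{osc}a\le\operatorname{osc}f_0+\operatorname{osc}f_1$, and has
$$f_0-a=x\simeq x+h=f_1-a\quad\text{on }I.$$
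If instead $\Phi\ge0$ on $I$ and $\Phi(u_+)=0$, exchange $f_0$ and $f_1$ to reach the same conclusion.

*Step 2: step functions.* Suppose $f_0$ and $f_1$ have finitely many steps. Then $k\mapsto\int_0^kh$ is piecewise linear and vanishes at 0 and 1. We can cut $(0,1)$ at finitely many of its zeros so that it has a constant weak sign on each piece. Step 1 gives a solution on each piece.

Adding a constant to the solution on one piece shifts $f_0-a$ and $f_1-a$ equally there, so they remain equidistributed on that piece. Choose the constants to make the one-sided limits of $a$ agree at the cuts. The resulting $a$ is nondecreasing, and $f_0-a\simeq f_1-a$ on $(0,1)$. Its oscillation is the sum of its oscillations on the pieces, which is at most $\operatorname{osc}f_0+\operatorname{osc}f_1$.

*Step 3: the general case.* Let $f_g^{(m)}$ replace $f_g$ by its average on each dyadic interval of length $2^{-m}$. This preserves monotonicity and the integral, does not increase the oscillation, and gives $f_g^{(m)}\to f_g$ in $L^1$.

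Step 2 gives solutions $a^{(m)}$, which we shift to have integral zero. They are uniformly bounded, so by (F2) a subsequence converges to a nondecreasing $a$ obeying the oscillation bound. By (F1), the equality $W(f_0^{(m)}-a^{(m)},f_1^{(m)}-a^{(m)})=0$ passes to the limit. ∎

**Proof of Proposition 1.** Taking expectations in (1) shows that the mean condition is necessary.

Conversely, let $q_\nu$ be the quantile function of $\nu$. The functions $f_0=q_0+q_\nu$ and $f_1=q_1$ are bounded and nondecreasing, and they have equal integrals. Take $a$ from Lemma 2. By (F3), there are uniform $U_{i0},U_{i1}$ with
$$(q_1-a)(U_{i1})=(q_0-a)(U_{i0})+q_\nu(U_{i0}).$$
Lemma 1 gives an admissible population that generates $P$ and has $\tau_{i,\mathrm{cm}}=q_\nu(U_{i0})\sim\nu$. This proves (ii). When $\nu$ is a point mass, $\operatorname{osc}a\le R_0+R_1$, which proves (i).

Shifting $a$ so that $\int a=\int q_0$ gives the first exclusion restriction. The second follows from (A2), because $a(U_{i1})-a(U_{i0})$ has mean zero. ∎

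**Proof of Remark 1.** If the densities are at most $1/\eta$, then both $f_g(u)-\eta u$ are nondecreasing. Apply Lemma 2 to these functions and add $\eta u$ to the solution.

For the second claim, modify (A2) as follows. For each $g$, draw a separate $Y_{i,\mathrm{pre}}(g)$ from the conditional distribution under $P$ given $(G,\Delta Y)=(g,q_g(U_{ig}))$, and use it at both values of $z$. Then draw $G_i$ independently of everything else. ∎

**Proof of Proposition 2.** Functions of $\tau_{\mathrm{cm}}=\tau_{\mathrm{DID}}$ are identified. Conversely, let $\theta$ be an identified functional, and let $M$ be a population in the class with $\tau_{\mathrm{cm}}=\tau$. Proposition 1(i) gives a population $M_1$ with the same observed distribution and with effects $(V,V+\tau)$ for a bounded variable $V$.

Let $P'$ be an observed distribution with $Y_{i,\mathrm{pre}}=0$ and quantile functions $q_V+g\tau$, where $q_V$ is the quantile function of $V$. Apply Lemma 1 to $P'$ twice, with $U_{i0}=U_{i1}$:

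- The choice $a=0$ gives a population $M_2$ whose effects are distributed as $(V,V+\tau)$.
- The choice $a=q_V$ gives a population $M_3$ whose effects equal $(0,\tau)$.

Identification gives $\theta(M)=\theta(M_1)$ and $\theta(M_2)=\theta(M_3)$. Equality of the effect distributions gives $\theta(M_1)=\theta(M_2)$. Thus $\theta(M)$ is the value of $\theta$ at the point mass $(0,\tau)$, which proves (i).

For (ii), keep the function $a$ of $M_1$ but set $U_{i0}=U_{i1}$. This changes neither the observed distribution nor the two marginal distributions of effects. All four populations then lie in the subclass, and the same argument applies. ∎

**Proof of Corollary 1.** If $\Delta Y_i$ is bounded, Proposition 1(i) shows that $P$ is generated by a null population. Otherwise, condition $P$ on $|\Delta Y_i|\le m$. As $m\to\infty$, the distribution of the sample converges in total variation to its distribution under $P$. The bound $\alpha$ on the rejection probability passes to the limit. ∎

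### A1.3 Proofs of the results in Section 5

**Proof of Proposition 3.** Take $a$ from Lemma 1, and define
$$e_g=\bar q_g-\Big(a-\int a\Big),\qquad e=\tfrac12(e_1+e_{-1}),\qquad w=W(e_1,e)+W(e_{-1},e).$$
By (1), $\mathcal H=\sum_{g=\pm1}\mathbb E|e_g(U_{ig})-e_0(U_{i0})|$. Since $\|e_0-e\|_1=\kappa$, (F1) gives $\mathcal H\ge w-2\kappa$. It remains to show that $w\ge d^2/(6R)$.

Let $C=C(e_1)\cup C(e_{-1})$. Lemma A1 gives $|C|\le2R$. Let $J(u)$ be the interval with endpoints $e_1(u)$ and $e_{-1}(u)$, and put $\ell(u)=|C\cap J(u)|$.

*Levels outside $C$.* By Fubini's theorem,
$$d=\int_0^1|J(u)|\,du=\int_{\mathbb R}\big|\{e_1>t\}\,\triangle\,\{e_{-1}>t\}\big|\,dt.$$
The levels $t\in C$ contribute $\int_0^1\ell$. For $t\notin C$, both sets are initial segments, so the measure of their symmetric difference is the absolute difference of their measures. By (F1),
$$d\le\int_0^1\ell+W(e_1,e_{-1})\le\int_0^1\ell+w.\tag{A4}$$

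*Levels in $C$.* The function
$$\psi(x)=\frac1{2R}\int_C\big(|x-t|-|t|\big)\,dt$$
is 1-Lipschitz. At a fixed $u$, the quantity $|e_1-t|+|e_{-1}-t|-2|e-t|$ vanishes for $t\notin J(u)$. For $t\in J(u)$, it equals twice the distance from $t$ to the nearer endpoint. The points of $J(u)$ within distance $s$ of an endpoint have measure at most $2s$. Hence, at each $u$,
$$\psi(e_1)+\psi(e_{-1})-2\psi(e)\ge\frac1R\int_0^\infty(\ell-2s)_+\,ds=\frac{\ell^2}{4R}.$$
Integrating over $u$ and using (F1) gives $\int\ell^2\le4Rw$. By the Cauchy–Schwarz inequality and (A4),
$$d\le w+2\sqrt{Rw}.\tag{A5}$$

A centered variable with range at most $R$ has mean absolute value at most $R/2$, so $d\le R$. If $w<d^2/(6R)$, then $d>0$ and (A5) would give $d<d\,(1/6+2/\sqrt6)<d$. This contradiction completes the proof. ∎

**Proof of Proposition 4.** *Part (i).* Let $b$ be a nonzero smooth function of period 1 that vanishes near the integers and has $\sup|b'|<1$. For small $\delta>0$, set
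$$a(u)=u-b(u),\qquad q_g(u)=u+g\delta b'(u),\qquad U_{ig}=U_i-g\delta\pmod 1,$$
where $U_i$ is uniform. The functions $a$ and $q_g$ are increasing, so Lemma 1 gives an admissible population, in which we take $Y_{i,\mathrm{pre}}=0$. Its ranges equal 1, and it has $\kappa=0$ and $d=2\delta\|b'\|_1$.

Its effects are $\tau_i(g)=b(U_i)-\rho_g(U_{ig})$, where
$$\rho_g(u)=b(u+g\delta)-b(u)-g\delta b'(u).$$
We have $\rho_0=0$, and periodicity gives $\int\rho_g=0$. Taylor's formula with integral remainder gives $\|\rho_{\pm1}\|_1\le\delta^2\|b''\|_1/2$. Therefore
$$\mathcal H=\|\rho_1\|_1+\|\rho_{-1}\|_1\le\frac{\|b''\|_1}{4\|b'\|_1^2}\,d^2.$$

Choose $b'$ antisymmetric about $1/2$, passing monotonically from $0$ to $1-\eta$, then to $-(1-\eta)$, and then back to $0$. Arrange that $|b'|=1-\eta$ outside a set of measure $\eta$. Then $\|b''\|_1\le4$ and $\|b'\|_1\ge(1-\eta)^2$. Taking $\eta$ small proves (i).

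*Part (ii).* Massart's (1990) inequality states that an empirical distribution function from $n$ independent draws satisfies $\mathbb P(\sup|\hat F-F|>\epsilon)\le2e^{-2n\epsilon^2}$. Thus, with probability at least $1-\alpha$, all three groups satisfy
$$\|\hat q_g-q_g\|_1=\int|\hat F_g-F_g|\le R\epsilon_n.$$
Centering at most doubles this error, so $|\hat d-d|$ and $|\hat\kappa-\kappa|$ are each at most $4R\epsilon_n$. Since $d,\hat d\le R$, the error in estimating $\Lambda=d^2/(6R)-2\kappa$ is at most $(4/3+8)R\epsilon_n<10R\epsilon_n$. On this event, Proposition 3 gives
$$\Lambda-20R\epsilon_n\le\hat L\le\Lambda\le\mathcal H.$$
If $\kappa=0$ and $d\ge11R\sqrt{\epsilon_n}$, then $\Lambda\ge121R\epsilon_n/6>20R\epsilon_n$, so $\hat L>0$.

*Part (iii).* We use Le Cam's two-point method. Fix $b$, and take the population in (i) with $\delta=d_n/(2\|b'\|_1)$. Form a second population with the same $a$ and the same ranks, but with quantile functions $\tilde q_g=q_g+\rho_g$. Its effects equal $b(U_i)$ at every level, so it has $\mathcal H=0$.

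For small $\delta$, both $q_g$ and $\tilde q_g$ are smooth increasing bijections of $[0,1]$. Their derivatives lie in $[1/2,3/2]$, and their second derivatives are uniformly bounded. Taylor's formula gives $\sup|\rho_g|+\sup|\rho_g'|=O(\delta^2)$. Their inverses therefore differ by $O(\delta^2)$ uniformly, and so do the densities $1/(q_g'\circ q_g^{-1})$ and $1/(\tilde q_g'\circ\tilde q_g^{-1})$.

These densities are at least $2/3$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is thus $O(\delta^4)$. By Pinsker's inequality, the two distributions of the full sample are within $O(\sqrt n\,\delta^2)=o(1)$ in total variation. A level-$\alpha$ test therefore has power at most $\alpha+o(1)$. ∎

**Proof of Proposition 5.** For each $g$, apply Lemma 2 with $f_0=0$ and $f_1=\bar q_g$ to obtain $a_g$. Take the $U_{ig}$ independent across $g$, and set $V_g=-a_g(U_{ig})$. Then $\bar q_g(U_{ig})+V_g$ is distributed as $V_g$. Kwapień's theorem would also suffice for this step.

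With $S=\sum_gV_g$, define
$$\Delta Y_i(g,1)=q_g(U_{ig}),\qquad \Delta Y_i(g,0)=\bar q_g(U_{ig})+S.$$
By independence across levels, each $\Delta Y_i(g,0)$ is distributed as $S$. Complete the population as in the proof of Lemma 1. It satisfies Assumptions 1–3 and has $\tau_i(g)=\int q_g-S$, so all differences across levels are constant. ∎

### A1.4 Proof of the result in Section 6

**Proof of Proposition 6.** *Part (i).* We may assume $\varepsilon<1$. Let $f_0=q_0+q_\nu$, $f_1=q_1$, and $\eta=\varepsilon/4$. Obtain $\tilde f_g$ by replacing $f_g$ with its average on each of $(0,\eta)$ and $(1-\eta,1)$. These functions are bounded and nondecreasing, and they have equal integrals.

Lemma 2 and (F3) give a bounded nondecreasing $a$ and ranks with $(\tilde f_1-a)(U_{i1})=(\tilde f_0-a)(U_{i0})$. Apply Lemma 1 to the original $P$ with this $a$ and these ranks. Whenever both ranks lie in $(\eta,1-\eta)$, we have $\tau_{i,\mathrm{cm}}=q_\nu(U_{i0})$. This event has probability at least $1-\varepsilon$.

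*Part (ii).* Here $\tau_{\mathrm{DID}}=0$. Constant moderation would therefore give $e_0\simeq e_1$, where $e_g=q_g-a$. The difference
$$e_1(u)-e_0(u)=3+\log u-4u$$
is negative outside some compact interval $K\subset(0,1)$. Since $a$ is monotone and finite, there is $B<\infty$ with $|e_0|,|e_1|\le B$ on $K$.

For $|t|>B$, it follows that $\{e_1>t\}\subset\{e_0>t\}$. These sets have equal measure, so $\{e_1\le t<e_0\}$ is null. By Fubini's theorem, for almost every $u\notin K$, the interval $[e_1(u),e_0(u))$ lies in $[-B,B]$ up to a null set. Hence $e_0-e_1\le2B$ almost everywhere. This is impossible, because $e_0(u)-e_1(u)\to\infty$ as $u\downarrow0$. ∎
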